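# Version Spaces and the Price of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reasoning with the version spaces of a concept class is tractable exactly when its consistency problem is [HMP04]. When that problem is NP-hard, the usual remedy is to enlarge the class. The standard example replaces $k$-term DNF, whose VC dimension on $n$ variables is $\Theta(n)$, by $k$-CNF, whose VC dimension is $\Theta(n^k)$. We show that this price is necessary. Let $H$ be any class that contains the monotone $k$-term DNF formulas and is closed under substituting variables for variables. Then either the consistency problem for $H$ is NP-hard, or $H$ has VC dimension at least $\lfloor (n-2)/k\rfloor^k$. Nothing is assumed about how the concepts of $H$ are represented. Hence, unless P = NP, no family of such classes with polynomial VC dimension gives tractable version spaces for DNF. For $k=2$ we prove more: unless NP = RP, 2-term DNF cannot be learned using any such hypothesis class of VC dimension $o(n^2)$.

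## 1 Introduction

A learner that follows Mitchell [Mit82] fixes a concept class and reasons about its *version space*, the concepts in the class that fit the data. Hirsh, Mishra, and Pitt [HMP04] identified what makes this feasible. Classifying a new example, testing for collapse, and comparing two version spaces are each equivalent to the *consistency problem*, which asks whether any concept in the class fits a given sample.

For many classes the consistency problem is NP-hard. Hirsh, Mishra, and Pitt recommend in that case the remedy of Pitt and Valiant [PV88], which is to move to a larger class. Consistency is NP-hard for $k$-term DNF when $k\ge2$, but every such formula is equivalent to a $k$-CNF formula, and consistency for $k$-CNF is easy. The remedy is expensive. For fixed $k$, $O(n)$ random examples make every consistent $k$-term DNF accurate, while the $k$-CNF version space may contain very poor concepts until $\Omega(n^k)$ examples have been seen. Could a better choice of class keep the tractability and avoid the cost?

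We show that the answer is no for every *closed* class, meaning one that is preserved when variables are renamed, identified with one another, or added without being used. Terms, decision lists, Horn sentences, monotone functions, halfspaces, and $k$-CNF are closed. So are polynomial threshold functions of a fixed degree, decision trees of a fixed rank, and neural networks with a fixed number of gates. Our main result, Theorem 5.1, is the following.

> If a closed class contains the monotone $k$-term DNF formulas, then either its consistency problem is NP-hard, or its VC dimension on $n$ variables is at least $\lfloor (n-2)/k\rfloor^k$ for every $n\ge2$.

Thus, unless P = NP, $k$-CNF is optimal up to a factor depending only on $k$. The theorem also gives a general way to prove a consistency problem NP-hard: check one containment and one dimension bound. Closure does exclude classes whose size bound grows with $n$, such as DNF formulas with at most $n$ terms.

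Earlier NP-hardness results treat particular representations. They cover intersections of two halfspaces [BR92], learning DNF by unions of halfspaces [ABFKP08], and learning by short programs [Hir22]. Closest to our work, Khot and Saket [KS08] showed that 2-term DNF is hard to learn by DNF with any constant number of terms, and Ghoshal and Saket [GS21] extended this to any function of a constant number of halfspaces. These two results rule out even weak learning, which ours do not, but their hypothesis classes have VC dimension $O(n)$.

Hardness results for DNF that hold for all representations rest on average-case or cryptographic assumptions [DS16, DV21], and there are obstacles to basing such results on NP-hardness [ABX08]. Blanc, Koch, Strassle, and Tan [BKST25] derive tradeoffs between time and sample size from worst-case assumptions, for classes built for the purpose. If only computability is required, every learnable class can be enlarged to a properly learnable one [DKRS23].

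We sketch the argument in its dual form, in which the class contains every AND of $k$ ORs. From a formula $\psi$ we build a sample that is fit by such a concept when $\psi$ is satisfiable. If consistency is not NP-hard, some concept in the class must also fit the sample of a formula that is far from satisfiable. We show that any concept that cheats in this way contains a *selector*. One group of its variables acts as an address, and the address chooses among many different ANDs of $k-1$ ORs. Because the selector belongs to the class, it can serve as the intended solution of a second reduction. The class must then cheat again, trading another OR for another address. After $k-1$ rounds it can look up an arbitrary $k$-dimensional table.

Section 2 gives definitions, and Section 3 states two Ramsey lemmas about duplicated variables. In Section 4 we find the selector, and in Section 5 we prove the main theorem. Section 6 applies it to particular classes. Section 7 strengthens it for $k=2$.

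## 2 Definitions and Notation

**Concepts.** Let $[n]=\{1,\dots,n\}$. We identify an *example* over a finite set of Boolean variables with the set of variables to which it assigns 1. A *concept* is a Boolean function of examples. A *concept class* $H$ specifies for each $n$ a set $H_n$ of concepts over $n$ variables. A set of examples is *shattered* if the class labels it in all possible ways, and $\mathrm{VC}(H_n)$ is the size of a largest shattered set.

**Consistency.** A *sample* is a finite set of labeled examples, written as bit vectors. It is *consistent with $H$* if some concept of $H$ labels it correctly. The consistency problem for $H$ is to decide this. NP-hardness always refers to deterministic polynomial-time many-one reductions.

**Definition 2.1** *A class $H$ is* closed *if, for every $h\in H_m$ and every map $\pi:[m]\to[n]$, the concept $h(x_{\pi(1)},\dots,x_{\pi(m)})$ belongs to $H_n$.*

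Such classes are also called minor-closed classes or minions [Pip02, BBKO21].

A *substitution* replaces each variable of a concept by a variable or a constant. It is convenient to allow constants and to dualize. For a closed class $H$, let $H^*$ consist of all concepts $1-h(1-z_1,\dots,1-z_m)$, where $h\in H_m$ and each $z_i$ is a variable or a constant.

**Lemma 2.1** *$H^*$ is preserved by substitutions. A sample is consistent with $H^*$ if and only if it becomes consistent with $H$ after we append two variables fixed to 0 and 1 and then complement all bits and labels. If $H$ contains the monotone $k$-term DNF formulas, then $H^*$ contains the monotone $k$-clause CNF formulas.*

**Proof:** By closure, all variables that receive the same constant can first be identified. So $H^*_n$ consists exactly of the concepts $1-h(1-x_1,\dots,1-x_n,1,0)$ with $h\in H_{n+2}$. This gives the second statement. The first is immediate, and the third is De Morgan's law. □

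**The box.** Fix $k$ and $t$. The *address variables* are $y_{l,i}$ for $l\in[k]$ and $i\in[t]$. For $0\le j\le k$ and $\alpha\in[t]^j$, let
$$e(\alpha)=\{y_{1,\alpha_1},\dots,y_{j,\alpha_j}\}.$$
The *box* is the set of examples $e(\alpha)$ with $\alpha\in[t]^k$. If $H^*$ shatters the box, then $\mathrm{VC}(H_{kt+2})\ge t^k$ by Lemma 2.1. In that case $H^*$ also shatters every smaller box, so we may assume $t\ge2$.

**The hard problem.** We call the variables of a 3-CNF formula *atoms*, to keep them apart from the variables of concepts. A formula is *regular* if every clause has three distinct atoms and every atom occurs in five clauses.

In the *$K$-fold game*, a referee picks $K$ independent uniform clauses and a uniform atom from each. One player sees the clauses and gives a satisfying assignment for each of them. The other sees the atoms and gives a value for each. They win if they agree in all $K$ coordinates. We use the PCP theorem and Raz's parallel repetition theorem in the following form.

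**Theorem 2.1 ([Raz98], [Fei98, Section 2])** *There are a constant $\lambda_0<1$ and a polynomial-time reduction from SAT to regular formulas with the following properties. A satisfiable instance gives a satisfiable formula. An unsatisfiable instance gives a formula whose $K$-fold game is won with probability at most $\lambda_0^K$, for every $K$ and all strategies.*

We call a regular formula with the latter property *frustrated*.

## 3 Duplicated Variables

An OR does not care how many copies of a variable are on. An arbitrary concept may care, but the two lemmas below remove this dependence. We call the elements of $\{a\}\times[M]$ the *copies* of $a$. For a set $x$ of copies, $\mathrm{supp}(x)$ is the set of variables having a copy in $x$.

**Lemma 3.1** *For all $\Delta$ and $R$ there is an $M$ with the following property. Let $\mathcal B$ be a family of subsets of a finite set $U$. Suppose that each member has at most $\Delta$ elements and each element lies in at most $\Delta$ members. Let $h$ be any concept over $U\times[M]$. Then each $a\in U$ has $R$ disjoint nonempty sets of copies, called* blocks*, such that $h(x)$ depends only on $\mathrm{supp}(x)$ whenever $x$ is a union of blocks and $\mathrm{supp}(x)$ lies within a member of $\mathcal B$.*

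It is essential that $M$ does not depend on $|U|$.

For the second lemma, let $\chi$ be a coloring of the subsets of $Z\times[M']$. Call a subset $\varphi$ *$R$-absorbing for $\chi$* if each $z\in Z$ has $R$ disjoint nonempty sets of copies, all disjoint from $\varphi$, such that adding any union of these sets to $\varphi$ leaves its color unchanged.

**Lemma 3.2** *For every finite set $Z$ and all $R$ and $c$, there are an $M'$ and a distribution on subsets $\varphi$ of $Z\times[M']$ such that, for every coloring $\chi$ with at most $c$ colors, $\varphi$ is $R$-absorbing for $\chi$ with probability at least $3/4$.*

Both lemmas are proved in the appendix.

## 4 Cheating Requires a Selector

Fix $r\ge2$, an integer $K$, and a regular formula $\psi$.

**Locations.** A *location* is a $K$-tuple of clauses. A *step* from a location $w$ has two parts. First choose a uniform atom from each clause of $w$; this tuple is the *center* of the step. Then choose, for each of these atoms, a uniform clause containing it. Let $W(w,w')$ be the probability of stepping from $w$ to $w'$. The *distance* between locations is the least number of steps joining them.

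We use two consequences of regularity. In each coordinate, a step returns to the clause it left with probability exactly $1/5$, whatever the center. Also, if $w$ is uniform then, given the center, $w$ is uniform among the $5^K$ locations that contain it.

**Variables.** A *variable at $w$* consists of the location $w$, a *slot* $s\in[r]$, and a satisfying assignment for each of the $K$ clauses of $w$. Let $U_w$ be the set of these $r7^K$ variables, and let $U=\bigcup_wU_w$.

The *ball* around $w$ is the set of variables at locations within distance $r$ of $w$. A set of variables is *local* if it lies in a ball. With $\Delta=r7^K15^{Kr}$, each ball has at most $\Delta$ variables and each variable lies in at most $\Delta$ balls.

Two variables are *compatible* if, for each $j\in[K]$, their $j$th assignments agree on the atoms common to their $j$th clauses. A *witness* is a set of $r$ pairwise compatible variables, one from each slot. A set of variables is *void* if it contains no witness, and *full* if it contains some $U_w$. No set is both.

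**Definition 4.1** *A* $d$-cheat *is a Boolean function $f$ on local sets such that:*

*(i) $f(A)=1$ if $A$ is full;*

*(ii) $f(A)=0$ if $A$ is void;*

*(iii) no local set $A$ has more than $d$ pairwise disjoint subsets $B$ with $f(A\setminus B)\ne f(A)$.*

Condition (iii) bounds the monotone block sensitivity of [KLMY21], with 0 and 1 exchanged.

**Definition 4.2** *A* $t$-selector *for $f$ consists of sets $X_1,\dots,X_t$ and $(r-1)$-element sets $\kappa_1,\dots,\kappa_t$, all in one ball, such that for every $i$ and every $\kappa'\subseteq\kappa_i$,*
$$f\Big(X_i\cup\kappa'\cup\bigcup_{j\ne i}\kappa_j\Big)=1\quad\text{if and only if}\quad\kappa'=\kappa_i .$$

This condition forces $\kappa_i$ to be disjoint from $X_i$ and from the other $\kappa_j$.

**Theorem 4.1** *For all $r,t\ge2$ and all $d$ there is a $K$ such that, if $\psi$ is frustrated and $f$ is a $d$-cheat, then for at least half of the locations $w$ the ball around $w$ contains a $t$-selector.*

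We first isolate the use of frustration. Two variables *agree at $w$* if, for each $j$, their $j$th assignments agree on the atoms common to their $j$th clauses and the $j$th clause of $w$. Compatible variables agree at $w$. So do two variables that are both compatible with the same variable of $U_w$.

**Lemma 4.1** *Let $\psi$ be frustrated. From a uniform location $w$ take two walks, each of between 1 and $r$ steps, ending at $x$ and $x'$. The walks are either independent, or independent except that their first steps use the same center. Let $\xi$ and $\xi'$ each choose a variable at every location. Then $\xi(x)$ and $\xi'(x')$ agree at $w$ with probability at most $\lambda^K$, where $\lambda=1-5^{-2r}(1-\lambda_0)$.*

**Proof:** Call a coordinate *still* if every step of the first walk, and every step but the first of the second walk, returns to the clause it left. Coordinates are still independently, each with probability at least $5^{-2r}$. The set $I$ of still coordinates is independent of $w$ and of the first step of the second walk.

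Fix $I$ and everything in the coordinates outside $I$. On $I$, the location $x$ equals $w$, and $x'$ is drawn from the first center of the second walk. So $\xi$ gives a strategy for the clause player in the $|I|$-fold game, and $\xi'$ gives a randomized strategy for the atom player. Agreement at $w$ implies that they win. Its probability is therefore at most $\mathbb E\,\lambda_0^{|I|}\le\lambda^K$. □

**Proof of Theorem 4.1:** Any minimal positive set contains a witness, and $f$ behaves there like an AND of $r$ variables. The difficulty is to find $t$ such ANDs that do not disturb one another. We search for each one against a random background of others, and use a fixed point to make the results distributed like the background. Throughout, $r,t,d$ are fixed, $K$ tends to infinity, and $T=K^2$. All estimates are uniform in $\psi$ and $f$.

*Cores and bundles.* A *core at $w$* is a sequence $a_0,\dots,a_{r-2}$ of distinct variables, together with integer *ages* $0\le g_i\le i$, such that $a_i$ is located within distance $g_i$ of $w$.

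Suppose we are given a distribution $\nu_w$ on cores at $w$, for every $w$. To draw a *bundle at $w$*, choose one center from $w$, choose $t-1$ independent locations $w'$ from that center, and draw a core independently from each $\nu_{w'}$. In set expressions, a core or bundle stands for its set of variables.

*The procedure.* At a location $w$ we produce a set $X$ and a core $\kappa$ as follows. To *give up* means to output $X=\emptyset$ and a fixed core whose ages are all 0. The choices in steps 2–4 follow fixed rules.

1. Draw a $T\times T$ array of independent bundles $J_{p,q}$ at $w$, and let $G$ be their union. The array is *scattered* if no two variables taken from different ones of its $T^2(t-1)$ cores agree at $w$. If it is not scattered, give up.
2. Choose an inclusion-minimal $F\subseteq U_w$ with $f(G\cup F)=1$.
3. Let $S$ consist of $F$ and the variables of $G$ that are compatible with a member of $F$. Choose an inclusion-minimal $Q\subseteq S$ such that $A=(G\setminus S)\cup Q$ has $f(A)=1$.
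4. Choose a witness in $A$. List its variables from $F$ first, with age 0. Then list the others in the order of their core, with their ages increased by 1. Delete the last variable, and call the result $\kappa$.
5. Choose $(p,q)\in[T]^2$ uniformly and independently. If row $p$ of the array meets $S$, give up. Otherwise output $\kappa$ and
$$X=A\setminus(\kappa\cup J_{p,q}\cup\dots\cup J_{p,T}).$$

We check that this is well defined. All variables involved are located within distance $r-1$ of $w$. In a scattered array the cores are pairwise disjoint, since a variable agrees with itself.

The set $F$ exists by (i). By minimality it is disjoint from $G$, and by (iii) it has at most $d$ elements. Each member of $F$ is compatible with variables from at most one core. So $S$ meets at most $d$ cores, and $|S|\le dr$. The set $Q$ exists because $S$ itself qualifies.

The witness exists by (ii). Its variables from $G$ are pairwise compatible, so they lie in one core. A core has only $r-1$ variables, so the witness meets $F$. It therefore lies in $S$, and hence in $Q$. By the minimality of $Q$, for every $\kappa'\subseteq\kappa$,
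$$f\big((A\setminus\kappa)\cup\kappa'\big)=1\quad\text{if and only if}\quad\kappa'=\kappa.\tag{1}$$

Finally, number the list in step 4 from 0 to $r-1$. A variable of $G$ in position $i$ is followed by $r-1-i$ variables of its old core. Its old position was therefore at most $i-1$, and its new age is at most $i$. Its old core was at a location within one step of $w$. Thus $\kappa$ is a core at $w$.

*The fixed point.* The probability of each output core is a polynomial in the probabilities that define $(\nu_w)$. So the procedure defines a continuous map from a finite product of simplices to itself. By Brouwer's theorem we may choose $(\nu_w)$ so that the core output at $w$ has distribution $\nu_w$, for every $w$. Fix such a choice.

*Most arrays are scattered.* Let $m_g(w,a)$ be the probability that a core drawn from $\nu_w$ contains $a$ with age $g$. Put $D=T^2t$. A variable of age $g\ge1$ is output only if it had age $g-1$ in a core of the array. By the fixed point property,
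$$m_g(w,a)\le D\sum_{w'}W(w,w')\,m_{g-1}(w',a).$$
For $a\in U_x$ put $\mu(a)=m_0(x,a)$. A variable of age 0 lies at the location of its core, so induction gives
$$m_g(w,a)\le D^g\,W^g(w,x)\,\mu(a),\qquad \sum_{a\in U_x}\mu(a)\le r.\tag{2}$$

Let $w$ be uniform, and consider two cores of the array. Given their locations, they are independent. By (2), the probability that they contain variables of ages $g$ and $g'$ that agree at $w$ is at most
$$D^{g+g'}\;\mathbb E\sum_{a\in U_x,\ a'\in U_{x'}}\mu(a)\mu(a')\,\mathbf 1[a,a'\text{ agree at }w].$$
Here $x$ and $x'$ are the ends of walks of $g+1$ and $g'+1$ steps, as in Lemma 4.1. On each $U_x$, the weights $\mu/r$ are dominated by a probability distribution. Averaging Lemma 4.1 over independent random $\xi$ and $\xi'$ thus bounds the expectation by $r^2\lambda^K$.

Summing over ages and pairs of cores, the array fails to be scattered with probability at most $r^4D^{2r+2}\lambda^K$. This is $o(1)$, because $D$ is polynomial in $K$.

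*The output ignores a new bundle.* Say that $(X,\kappa)$ *ignores* a bundle $J$ if, for every $\kappa'\subseteq\kappa$, we have $f(X\cup\kappa'\cup J)=1$ exactly when $\kappa'=\kappa$. We first show that the output usually ignores $J_{p,q}$.

Fix a scattered array and the index $q$. At most $d$ rows meet $S$. For any other row $p$,
$$X\cup\kappa'\cup J_{p,q}=\big((A\setminus\kappa)\cup\kappa'\big)\setminus(J_{p,q+1}\cup\dots\cup J_{p,T}).$$
The sets removed on the right are disjoint for different $p$. By (iii), for each $\kappa'$ at most $d$ of them change the value given by (1). Hence, for a scattered array, the output ignores $J_{p,q}$ except with probability at most $(1+2^{r-1})d/T=o(1)$.

Next we replace $J_{p,q}$ by an independent bundle, using a standard chain-rule argument (compare [Raz98]). Fix $w$, and regard $(p,q)$ as drawn even if the procedure gives up in step 1. Let the *record* $\Theta$ state whether the array is scattered. If it is, the record also gives $F$, the array positions of the variables of $S\setminus F$, and which members of $S$ form $Q$ and the sequence $\kappa$. Since $|S|\le dr$, the entropy of $\Theta$ is $O(K+\log T)=O(K)$.

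Let $L_{p,q}$ be the array with $J_{p,q},\dots,J_{p,T}$ omitted. The output is determined by $(p,q,\Theta,L_{p,q})$. Indeed, $\Theta$ and $p$ tell whether the procedure gives up, and if it does not, all the recorded positions can be read from $L_{p,q}$.

The bundles are independent, so for each fixed $p$ the chain rule for mutual information gives
$$\sum_{q=1}^T I(J_{p,q};\Theta,L_{p,q})=\sum_{q=1}^T I(J_{p,q};\Theta\mid L_{p,q})=I(\text{row }p;\Theta\mid\text{other rows})=O(K).$$
Let $J$ be an independent bundle at $w$. By Pinsker's inequality and concavity of the square root, the triples $(X,\kappa,J_{p,q})$ and $(X,\kappa,J)$ are within total variation distance $O(\sqrt{K/T})=o(1)$. Altogether, for uniform $w$, the output ignores an independent bundle at $w$ with probability $1-o(1)$.

*The selector.* Choose $w_1$ uniformly, a center from $w_1$, and independent locations $w_2,\dots,w_t$ from that center. Given the center, all $t$ locations are independent and identically distributed. Run the procedure independently at each $w_i$, obtaining $(X_i,\kappa_i)$. All these sets lie in the ball around $w_1$.

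Given $w_i$, the cores $(\kappa_j)_{j\ne i}$ are independent of $(X_i,\kappa_i)$. By the fixed point property they are distributed as a bundle at $w_i$. So with probability $1-o(1)$, each of the $t$ outputs ignores the other cores, which is the definition of a $t$-selector. Take $K$ large enough that this probability is at least $1/2$. □

## 5 $k$-CNF is Optimal

We now come to the main result.

**Theorem 5.1** *Let $H$ be a closed class that contains the monotone $k$-term DNF formulas. Then either the consistency problem for $H$ is NP-hard, or $\mathrm{VC}(H_n)\ge\lfloor(n-2)/k\rfloor^k$ for every $n\ge2$.*

Fix $t\ge2$. We need notation for the intermediate stages, in which some ORs have already been traded for addresses.

**Gadgets.** A *gadget* is a partial Boolean function on finitely many variables. We use two kinds.

- $\mathrm{AND}_r$ is the conjunction of $r$ variables.
- $\mathrm{SEL}_r$ has variables $u_i$ and $v_{i,s}$, for $i\in[t]$ and $s\in[r-1]$. It is defined when exactly one $u_i$ is on, and its value is then $v_{i,1}\wedge\dots\wedge v_{i,r-1}$.

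A *table of depth $j$* is a family $\Gamma=(g_\alpha)_{\alpha\in[t]^j}$ of gadgets on disjoint variable sets $V_\alpha$. The sample $\mathcal S(\Gamma,R)$ uses the address variables $y_{l,i}$ with $l\le j$, and $R$ copies of each gadget variable. For each address $\alpha$ and each set $x$ of copies, it gives the example $e(\alpha)\cup x$ the label $g_\alpha(\mathrm{supp}(x)\cap V_\alpha)$, whenever this is defined. The copies belonging to the other gadgets are unrestricted.

**Definition 5.1** *A table $\Gamma$ is* realizable *if $\mathcal S(\Gamma,R)$ is consistent with $H^*$ for every $R$.*

**Lemma 5.1** *Suppose that $H^*$ does not shatter the box and that its consistency problem is not NP-hard. Let $\Gamma$ be a realizable table with $g_\alpha=\mathrm{AND}_r$, where $r\ge2$. Then the table $\Gamma'$ obtained by replacing $g_\alpha$ with $\mathrm{SEL}_r$ is realizable.*

**Proof:** Fix $R$, and let $Z=\bigcup_{\beta\ne\alpha}V_\beta$. Choose constants in the following order.

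- Let $d=t^k$. Take $K$ from Theorem 4.1, and $\Delta$ as in Section 4.
- Take $M$ from Lemma 3.1, for $\Delta$ and $\max\{kt,(t+1)R\}$ blocks.
- Take $M'$ from Lemma 3.2, for $Z$, $R$, and $2^{2^{\Delta M}}$ colors.

Given a regular formula $\psi$, we define a sample $\mathcal I(\psi)$ over the address variables of $\Gamma$, the copies $U\times[M]$, and the copies $Z\times[M']$. For every $x\subseteq U\times[M]$ with local support and every $z\subseteq Z\times[M']$, it contains:

- the example $e(\alpha)\cup x\cup z$ with label 1 if $\mathrm{supp}(x)$ is full, and with label 0 if $\mathrm{supp}(x)$ is void;
- for each $\beta\ne\alpha$, the example $e(\beta)\cup x\cup z$ with label $g_\beta(\mathrm{supp}(z)\cap V_\beta)$, if this is defined.

There are polynomially many balls and constantly many examples per ball. So $\mathcal I(\psi)$ is computable in polynomial time.

*Claim 1. If $\psi$ is satisfiable, then $\mathcal I(\psi)$ is consistent with $H^*$.*

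Fix a satisfying assignment, and call a variable of $U$ *true* if all its clause assignments are restrictions of it. A full set contains a true variable in every slot. A void set does not, since true variables are pairwise compatible.

Take a concept of $H^*$ consistent with $\mathcal S(\Gamma,R')$, for $R'$ sufficiently large. Replace copies of the $s$th variable of $g_\alpha$ by the copies of all true variables in slot $s$. Keep $M'$ copies of each variable of $Z$, and set all remaining copies to 0. The resulting concept is consistent with $\mathcal I(\psi)$.

*Claim 2. Let $\psi$ be frustrated, and let $h$ be any Boolean function consistent with $\mathcal I(\psi)$. Then either the concepts obtained from $h$ by substitution shatter the box, or one of them is consistent with $\mathcal S(\Gamma',R)$.*

For each location $w$, color each $z\subseteq Z\times[M']$ by the list of values $h(e(\alpha)\cup x\cup z)$, where $x$ ranges over the sets of copies supported in the ball around $w$. Call this coloring $\chi_w$. By Lemma 3.2 and averaging, some $\varphi$ is $R$-absorbing for $\chi_w$ for at least $3/4$ of the locations $w$. Fix this $\varphi$.

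Apply Lemma 3.1 to the concept $x\mapsto h(e(\alpha)\cup x\cup\varphi)$ and the family of balls. We obtain blocks and a function $f$ on local sets such that
$$h(e(\alpha)\cup x\cup\varphi)=f(\mathrm{supp}(x))\tag{3}$$
for every union $x$ of blocks with local support. Since $h$ is consistent with $\mathcal I(\psi)$, the function $f$ satisfies (i) and (ii) of Definition 4.1.

Suppose that (iii) fails at a local set $A$. Then there are disjoint sets $B_\gamma\subseteq A$, one for each $\gamma\in[t]^k$, with $f(A\setminus B_\gamma)\ne f(A)$. Given $E\subseteq[t]^k$, make the following substitution in $h$.

- For $\gamma\in E$ and $a\in B_\gamma$, replace one block of $a$ by $y_{l,i}$ for each pair $(l,i)$ with $i\ne\gamma_l$.
- Set to 1 one block of each other variable of $A$, and all variables of $e(\alpha)\cup\varphi$.
- Set every remaining variable of $h$ to 0.

By (3), the resulting concept has value $f(A\setminus B_\gamma)$ at $e(\gamma)$ if $\gamma\in E$, and value $f(A)$ otherwise. As $E$ is arbitrary, the box is shattered.

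Otherwise $f$ is a $d$-cheat. By Theorem 4.1 there is a location $w$ whose ball contains a $t$-selector $(X_i,\kappa_i)_{i\in[t]}$ and for which $\varphi$ is $R$-absorbing for $\chi_w$. Make the following substitution in $h$.

- Keep the address variables.
- For each $i$ and each $a\in X_i\cup\bigcup_{j\ne i}\kappa_j$, replace $R$ blocks of $a$ by the $R$ copies of $u_i$.
- If $a$ is the $s$th variable of $\kappa_i$, replace $R$ further blocks of $a$ by the $R$ copies of $v_{i,s}$.
- For each variable of $Z$, replace the $R$ sets given by absorption by its $R$ copies.
- For each $\beta\ne\alpha$, choose $l$ with $\beta_l\ne\alpha_l$. Replace the members of $\varphi$ that are copies of variables of $V_\beta$ by $y_{l,\alpha_l}$.
- Set everything else to 0.

No variable needs more than $(t+1)R$ blocks. We check that the resulting concept is consistent with $\mathcal S(\Gamma',R)$.

Consider an example with address $\alpha$ in which $u_i$ is on. It presents to $h$ all of $\varphi$, some absorbed sets, and a union of blocks with support $X_i\cup\kappa'\cup\bigcup_{j\ne i}\kappa_j$. Here $\kappa'\subseteq\kappa_i$ corresponds to those $v_{i,s}$ that have a copy on. By absorption and (3), the value is 1 exactly when $\kappa'=\kappa_i$, as $\mathrm{SEL}_r$ requires.

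Now consider an example with address $\beta\ne\alpha$. The part of $\varphi$ belonging to $V_\beta$ is off, so the support within $V_\beta$ is unchanged by the substitution. The support within $U$ lies in the ball around $w$. Thus $h$ is presented with an example of $\mathcal I(\psi)$ that has the required label. This proves Claim 2.

If $\mathcal I(\psi)$ were inconsistent with $H^*$ for every frustrated $\psi$, then Claim 1 and Theorem 2.1 would make consistency NP-hard. So Claim 2 applies to some $h\in H^*$. Since $H^*$ is preserved by substitutions and does not shatter the box, $\mathcal S(\Gamma',R)$ is consistent with $H^*$. As $R$ was arbitrary, $\Gamma'$ is realizable. □

**Proof of Theorem 5.1:** Suppose that consistency for $H$ is not NP-hard. By Lemma 2.1, neither is consistency for $H^*$. Closure makes $\mathrm{VC}(H_n)$ nondecreasing in $n$, so it suffices to show that $H^*$ shatters the box for every $t\ge2$. Suppose that it does not.

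Let $\Gamma_j$ be the table of depth $j$ all of whose gadgets are $\mathrm{AND}_{k-j}$. We show by induction that $\Gamma_j$ is realizable for $j\le k-1$. The table $\Gamma_0$ is realizable because $H^*$ contains the monotone $k$-clause CNF formulas.

Suppose that $\Gamma_j$ is realizable and $j\le k-2$. Apply Lemma 5.1 once for each of the $t^j$ addresses. This gives a realizable table in which every gadget is $\mathrm{SEL}_{k-j}$. In every gadget, replace all copies of $u_i$ by $y_{j+1,i}$. The variables $v_{i,s}$ of the gadget at $\alpha$ now form a gadget $\mathrm{AND}_{k-j-1}$ at the address $(\alpha,i)$. So $\Gamma_{j+1}$ is realizable.

Finally, take a concept of $H^*$ consistent with $\mathcal S(\Gamma_{k-1},t)$. At the address $\alpha\in[t]^{k-1}$, it computes the OR of the $t$ copies of a single variable $v_\alpha$. Given $E\subseteq[t]^k$, replace the $i$th copy of $v_\alpha$ by $y_{k,i}$ if $(\alpha,i)\in E$, and by 0 otherwise. The resulting concept labels $e(\gamma)$ positive exactly when $\gamma\in E$. So $H^*$ shatters the box, a contradiction. □

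There are only $2^{O(n^k)}$ different $k$-CNF concepts, so the bound is tight for every fixed $k$.

The dimension is also a real cost when the target is a $k$-term DNF. Draw examples uniformly from a shattered set of size $\Omega(n^k)$. Whatever the target, the version space classifies no unseen example of that set. Until half of the set has been seen, it contains a concept with error at least $1/2$.

## 6 New Intractable Classes

By [HMP04, Theorem 4.1], a class whose consistency problem is NP-hard is not efficiently version-space predictable, subset-testable, or equivalence-testable, unless P = NP. This applies to each of the classes below.

**Classes containing DNF.** A natural plan for learning DNF is to find, for each number of terms $s$, a tractable class that contains $s$-term DNF and has VC dimension polynomial in $s$ and $n$. Closed classes cannot carry out this plan, even if the dependence on $s$ is arbitrary.

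**Corollary 6.1** *For each $s$, let $H^s$ be a closed class containing the monotone $s$-term DNF formulas. Suppose that $\mathrm{VC}(H^s_n)\le a(s)\,n^c$ for some function $a$ and constant $c$. Then the consistency problem for $H^s$ is NP-hard for every $s>c$.*

**Proof:** For $s>c$ and large $n$, we have $a(s)n^c<\lfloor(n-2)/s\rfloor^s$. □

The same holds for closed classes containing the unions of $s$ halfspaces, since every term is a halfspace.

**Unions of concepts.** One may also try to enrich a class by allowing a few disjuncts.

**Corollary 6.2** *Let $C$ be a closed class that contains the monotone $j$-term DNF formulas and has $\mathrm{VC}(C_n)=O(n^c)$. For fixed $m$ with $mj>c$, the consistency problem for unions of $m$ concepts of $C$ is NP-hard.*

**Proof:** The class of unions is closed and contains the monotone $mj$-term DNF formulas. Its VC dimension is $O(n^c)$, since $m$-fold unions increase VC dimension by a factor $O(m\log 2m)$ [BEHW89]. □

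With $m=2$ and $j=c=1$, this recovers the hardness of two terms [PV88] and two halfspaces [BR92]. With $m=2$ and any $j=c$, it gives hardness for unions of two $j$-CNF formulas, two $j$-decision lists, or two polynomial threshold functions of degree $j$.

## 7 Beyond Proper Learning

Theorem 5.1 concerns algorithms that must handle every sample consistent with $H$. A learner might use $H$ only for its hypotheses, and be required to succeed only on DNF targets. For two terms, this freedom does not help.

**Theorem 7.1** *Let $H$ be a closed class with $\mathrm{VC}(H_n)<\lfloor(n-2)/2\rfloor^2$ for some $n\ge2$. It is NP-hard to distinguish samples consistent with a monotone 2-term DNF from samples consistent with no concept of $H$. Hence, unless NP = RP, 2-term DNF is not PAC learnable in polynomial time with efficiently evaluable hypotheses from $H$.*

**Proof:** For some $t\ge2$, the class $H^*$ does not shatter the box with $k=2$. Use the sample $\mathcal I(\psi)$ of Lemma 5.1 for the table $\Gamma_0$, with $r=2$ and $R=t$.

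If $\psi$ is satisfiable, the construction in Claim 1 gives a consistent monotone 2-clause CNF. Let $\psi$ be frustrated, and let $h$ be consistent with $\mathcal I(\psi)$. By Claim 2, substitutions in $h$ either shatter the box or give a concept consistent with $\mathcal S(\Gamma',t)$, where $\Gamma'$ is the single gadget $\mathrm{SEL}_2$. In the second case, the two substitutions in the proof of Theorem 5.1 shatter the box as well. So $h\notin H^*$. Transforming the sample as in Lemma 2.1 proves the first statement.

For the second, run the learner on the uniform distribution over the sample, with error parameter below the reciprocal of the sample size. Accept if it returns a consistent hypothesis from $H$. □

For example, consider networks with a fixed number of threshold and ReLU gates, a thresholded output, and unrestricted weights on the inputs. This class is closed. Membership in a concept is decided by constantly many polynomial inequalities of constant degree in $O(n)$ parameters, so the VC dimension is $O(n)$ [GJ95]. No such network class, of any constant width and depth, can therefore be used to learn 2-term DNF unless NP = RP.

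## 8 Final Remarks

The consistency problem determines which version spaces can be used, and enlarging the class is the standard way to make it tractable. We have determined the cost of this step for $k$-term DNF among closed classes. Unless P = NP, the exponent $k$ obtained from the distributive law is the best possible.

Two questions remain. We have not extended Theorem 7.1 to the exponent $k$ for $k\ge3$. After the first round, our reductions use the earlier cheats of $H$ as targets, and a learner for DNF need not handle these. We also do not know whether the bound $\Omega(n^k)$ holds without closure. The selectors we find have constant size, and closure is what turns them into a statement about dimension.

## A Proofs of Lemmas 3.1 and 3.2

We use two classical results.

**Theorem A.1 (Finite unions; see [GRS90])** *For all $R$ and $c$, and all sufficiently large $M$, every $c$-coloring of the nonempty subsets of $[M]$ admits $R$ disjoint nonempty sets whose nonempty unions all have the same color.*

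**Theorem A.2 ([Erd64])** *For all $D\ge1$ and $\delta>0$, and all sufficiently large $N$, every subset of $\{0,\dots,N\}^D$ of density at least $\delta$ contains a product of $D$ two-element sets.*

**Proof of Lemma 3.1:** Each element of $U$ shares a member of $\mathcal B$ with fewer than $\Delta^2$ others. So we can give each element a *rank* in $[\Delta^2]$, with distinct ranks within each member. Let $M_0=R$. Choose $M_i\ge M_{i-1}$ by Theorem A.1, for $R$ sets and $2^{\Delta2^{\Delta M_{i-1}}}$ colors. Put $M=M_{\Delta^2}$. An element of rank $i$ will use only its first $M_i$ copies.

Choose the blocks in order of decreasing rank. A *state* of an element is a union of its blocks if these have been chosen, and an arbitrary set of its usable copies otherwise.

When we reach an element $a$ of rank $i$, every other element sharing a member of $\mathcal B$ with it has at most $2^{M_{i-1}}$ states. Color each nonempty set $\sigma$ of usable copies of $a$ by the list of values $h(\sigma\cup x)$. Here $x$ ranges, for each member containing $a$, over all combinations of states of the other elements of that member. The list has at most $\Delta2^{\Delta M_{i-1}}$ entries. Theorem A.1 therefore gives $R$ blocks for $a$ whose nonempty unions have the same color.

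At the end, let $x$ be a union of blocks supported in a member of $\mathcal B$, and let $a\in\mathrm{supp}(x)$. The states of the other elements in $x$ were among those considered for $a$. So changing the state of $a$ to another nonempty union of its blocks does not change $h(x)$. Any two unions of blocks with the same support are joined by a sequence of such changes. □

**Proof of Lemma 3.2:** The case $Z=\emptyset$ is trivial. Otherwise take $N$ from Theorem A.2, for $D=R|Z|$ and $\delta=1/(4c)$, and put $M'=RN$. Divide the copies of each $z\in Z$ into $R$ intervals of length $N$. Form $\varphi$ by taking an initial segment of each interval, with independent uniform lengths in $\{0,\dots,N\}$.

Suppose that $\varphi$ fails to be $R$-absorbing with probability more than $1/4$. Then the failing sets of some one color have density at least $\delta$ in $\{0,\dots,N\}^D$. So they contain a product of pairs $p_i<q_i$. Let $\varphi$ be the set with lengths $p_i$. The segments $\{p_i+1,\dots,q_i\}$ of the intervals are nonempty and disjoint from $\varphi$. Adding any union of them gives another point of the product, which has the same color. Thus $\varphi$ is $R$-absorbing, a contradiction. □
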